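# Learning Every VC Class at the Optimal Rate from Labels Contaminated by All Earlier Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning when only an unknown fraction $\gamma$ of the labels is natural. The other labels are written by classifiers that the learner has released in the past. Existing guarantees for general VC classes assume that only the latest classifier writes labels. We allow all of them to do so, in unknown proportions that may depend adversarially on the history. We introduce a proper, deterministic learner that removes the contribution of the old classifiers by an explicit projection. It releases a new classifier only after certifying a constant-factor improvement, which keeps the projection well conditioned. For every class of VC dimension $d$ and every input distribution, its error after $N$ examples is $O(d\log N/(\gamma^2N))$ with high probability, at all times simultaneously. We prove a matching lower bound. We also show that the failure probability, which can be made arbitrarily small, cannot be made zero.

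## 1 INTRODUCTION

Learning from data that earlier models have partly generated has become a central topic in machine learning (Shumailov et al., 2024). A model is released, its users annotate new data with it, and these annotations return to the next training set with no mark of their origin. A typical example is an archive of medical images in which some diagnoses come from physicians and the rest are copied from diagnostic software. Retraining on such an archive can preserve the mistakes of the software indefinitely.

Amin et al. (2026) formalised this situation for PAC learning. In their model a label is natural with probability $\gamma$, and is otherwise written by the most recent classifier. They showed that repeated empirical risk minimisation (ERM) can stall, and that every VC class can nevertheless be learned. Their faster algorithm uses the fact that a label contradicting the current classifier must be natural. Finding the errors of that classifier is then a positive unlabeled (PU) learning problem.

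In practice old models remain in use. Hospitals run different versions of the software, and the share of each version is unknown and changes over time. A label contradicting the current classifier may then come from an older and worse one. The learner can even destroy identifiability through its own releases. Once both $h$ and $h'$ have been released, an equal mixture of their labels is explained just as well by the target $h$ as by the target $h'$. Dmitriev et al. (2025) consider replay of old classifiers in a harsher model, but their guarantees depend on the intersection closure of the class, whose VC dimension can be infinite. To our knowledge, it has been open whether finite VC dimension suffices for learning under an unknown mixture of all earlier classifiers, and at what rate.

Our main contribution is a solution of this problem in the realizable case, by a learner called **PALR**. It arranges for the errors of its distinct releases to decrease geometrically. The released classifiers then differ from the current one in nearly orthogonal directions, so their unknown shares can be estimated as projection coefficients and subtracted. PALR needs no information about the shares and uses the class only through weighted ERM. We prove a *non-asymptotic* error bound of order $d\log N/(\gamma^2N)$, which improves automatically when old classifiers are rarely used. For $\gamma\le1/2$ and large $N$ the bound is optimal up to an absolute constant, including the logarithm.

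## 2 LABEL CONTAMINATION BY EARLIER MODELS

Let $\mathcal F$ be a class of functions $\mathcal X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$. Let $D$ be an unknown distribution on $\mathcal X$ and $f^*\in\mathcal F$ an unknown target. The error of a classifier is $L(f)=D(f\ne f^*)$. We make the usual measurability assumptions on classes and learners.

Learning proceeds in rounds of $n\ge1$ examples. In round $0$ the learner sees $n$ correctly labeled examples and releases $f_0$. In round $t\ge1$ the examples $(X_i,Y_i)$ are generated one after another as follows.

1. The environment chooses a probability distribution on the *sources* $f^*,f_0,\dots,f_{t-1}$. The choice may depend on $D$, on $f^*$ and on the whole past.
2. A source is drawn from this distribution and, independently, a fresh input $X_i\sim D$ is drawn.
3. The label $Y_i$ is the value of the source at $X_i$.

The learner sees only the pairs $(X_i,Y_i)$, and releases $f_t$ at the end of the round.

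For example $i$, let $\gamma_i$ be the probability of the natural source $f^*$. Let $\beta_i$ be the total probability of the released classifiers that differ from the current one, $f_{t-1}$. We call these the *natural share* and the *stale share*. We write $\mathfrak E(\gamma,\beta)$ for the set of environments in which always $\gamma_i\ge\gamma$ and $\beta_i\le\beta$.

The model of Amin et al. (2026) belongs to $\mathfrak E(\gamma,0)$. Our main interest is $\mathfrak E(\gamma,1-\gamma)$, where the use of old classifiers is unrestricted. Note that the learner must be accurate at all times. A learner judged at a single deadline could avoid the difficulty by releasing nothing new until then.

## 3 LEARNING UNDER AN UNKNOWN MIXTURE OF SOURCES

### 3.1 PALR: a projection-based learner

The learner is called **PALR** (**P**rojection **A**nd **L**azy **R**elease). It takes a confidence parameter $\delta\in(0,1)$, ignores round $0$ and starts from any $f_0\in\mathcal F$. Epoch $k\ge0$ consists of rounds $2^k,\dots,2^{k+1}-1$ and contains $N_k=n2^k$ examples. The classifier can change only at the end of an epoch. Put

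$$
\Lambda(N)=d\log(e+N/d)+\log(1/\delta),\qquad \eta_k^2=\frac{C_0\Lambda(N_k)}{N_k},
$$

where $C_0\ge1$ is the absolute constant from Lemma 2 in the supplement. The sequence $\eta_k$ is decreasing.

Fix an epoch and omit its index. Let $g_0=f_0,g_1,\dots,g_K$ be the successive classifiers adopted so far, and let $g=g_K$ be the current one. Let $\mu$ be the empirical distribution of the $N$ inputs of the epoch, and $\langle\cdot,\cdot\rangle$ the scalar product of $L^2(\mu)$. Define

$$
A_h=\{h\ne g\},\qquad E=A_{f^*},\qquad B_j=A_{g_j}\quad(j<K).
$$

The sets $B_j$ are known, and learning $f^*$ amounts to learning $E$. The observed disagreements with $g$ define the measure

$$
Q(S)=\frac1N\sum_i \mathbf 1\{Y_i\ne g(X_i)\}\,\mathbf 1_S(X_i).
$$

Let $\bar\gamma$, $\bar\beta$ and $\bar w_j$ be the epoch averages of the natural share, the stale share and the share of $g_j$. Lemma 2 shows that $Q(S)$ is close to

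$$
M(S)=\bar\gamma\,\mu(S\cap E)+\sum_{j<K}\bar w_j\,\mu(S\cap B_j).\tag{1}
$$

We estimate the weights $\bar w_j$ by projecting the disagreement indicators onto the span of the functions $\mathbf 1_{B_j}$. Explicitly,

$$
\hat w=\Gamma^{-1}\big(Q(B_j)\big)_{j<K},\qquad \Gamma_{ij}=\mu(B_i\cap B_j),\qquad R(S)=Q(S)-\sum_{j<K}\hat w_j\,\mu(S\cap B_j).\tag{2}
$$

Put $s_j=\sqrt{\mu(B_j)}$ and $s=\min_j s_j$, with $1/s=0$ when $K=0$. The following lemma shows that the projection is stable, with no dependence on $K$, when the $s_j$ decrease geometrically.

**Lemma 1.** *Suppose that*

$$
s>0\quad\text{and}\quad s_{j+1}\le s_j/20\ \text{ for }0\le j\le K-2.\tag{3}
$$

*Let $\varphi=\sum_{j<K}c_j\mathbf 1_{B_j}$ satisfy $|\langle\varphi,\mathbf 1_{B_j}\rangle|\le Ts_j$ for all $j<K$, where $T\ge0$. Then*

$$
\sum_j|c_j|\le 2T/s\qquad\text{and}\qquad|\langle\varphi,\mathbf 1_S\rangle|\le3T\sqrt{\mu(S)}\ \text{ for every set }S.
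$$

*In particular, $\Gamma$ is invertible.*

*Proof.* Assume $K\ge1$, and let $x=\max_j|c_j|s_j$. We have $\mu(B_i\cap B_j)\le\min(s_i,s_j)^2\le20^{-|i-j|}s_is_j$. At an index $j$ attaining the maximum,

$$
T\ge x-\sum_{i\ne j}20^{-|i-j|}x\ge\tfrac{17}{19}x .
$$

Summing geometric series gives $\sum_j|c_j|\le\frac{20}{19}x/s$ and

$$
|\langle\varphi,\mathbf 1_S\rangle|\le x\sum_j\min\{s_j,\mu(S)/s_j\}\le\tfrac{40}{19}x\sqrt{\mu(S)}.
$$

Both bounds follow. The case $T=0$ gives invertibility. ∎

Let $\mathcal U=\{2^{-l}:0\le l\le\lceil\log_2N\rceil\}$ and $\hat\beta=\sum_j|\hat w_j|+\eta^2/s^2$. For $u>0$ define

$$
G(u)=\max_{h\in\mathcal F}\big[R(A_h)-u\,\mu(A_h)\big],\qquad J(u)=\frac{u\,G(u)}{\eta^2(u+\hat\beta)}.\tag{4}
$$

Set $C_1=10^{21}$; we have not tried to optimise constants. At the end of the epoch PALR acts as follows.

- If $\Gamma$ is singular, or if $J(u)<C_1$ for all $u\in\mathcal U$, it keeps $g$.
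- Otherwise it takes the largest $\hat u\in\mathcal U$ with $J(\hat u)\ge100$. It then releases a classifier $g_{K+1}$ that attains the maximum in $G(\hat u/4)$.

**Remark 1.** The residual $R(S)$ approximates $\bar\gamma\,\mu(S\cap E)$. The projection thus restores a PU problem with positive class $E$ and labeling frequency $\bar\gamma$, and $\hat u$ estimates this frequency up to a constant factor. Each maximisation in (4) is a weighted ERM problem over $\mathcal F$. An epoch therefore costs one $K\times K$ linear system and $O(\log(2N))$ calls to weighted ERM.

### 3.2 Non-asymptotic error bound and its optimality

We now state the results. Their proofs are in the supplement.

**Theorem 1.** *There is an absolute constant $C$ such that, for every class of VC dimension at most $d$, every $D$, every target and every environment, PALR satisfies the following with probability at least $1-\delta$.*

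*(i) The sequence $L(f_t)$ is non-increasing. For every epoch $k$ with $\bar\gamma_k>0$ and every $t\ge2^{k+1}-1$,*

$$
L(f_t)\le C\,\frac{\bar\gamma_k+\bar\beta_k}{\bar\gamma_k^{2}}\cdot\frac{\Lambda(N_k)}{N_k}.
$$

*(ii) If the environment belongs to $\mathfrak E(\gamma,\beta)$ with $\gamma>0$, then for all $t\ge1$,*

$$
L(f_t)\le 4C\,\frac{\gamma+\beta}{\gamma^2}\cdot\frac{d\log(e+nt/d)+\log(1/\delta)}{nt}.\tag{5}
$$

The theorem needs no structure in $\mathcal F$ beyond finite VC dimension, and $D$ may have atoms. Part (i) involves only average shares, so it covers long stretches with no natural labels. It also covers a vanishing natural share: if $\gamma_i\ge t^{-a}$ in round $t$, with $0\le a<1/2$, then $L(f_t)=O(t^{2a-1}\log t)$.

The next result shows that (5) is optimal whenever the stale share is allowed to be as large as the natural share. It applies to improper and randomised learners that know $D$, $\gamma$ and $\beta$. It also allows stochastic classifiers $f:\mathcal X\to[0,1]$, which write the label $1$ with probability $f(x)$ and have error $L(f)=\mathbb E_D|f-f^*|$.

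**Theorem 2.** *Let $d\ge3$, $n\ge1$ and $0<\gamma\le\beta\le1-\gamma$. There is a class of VC dimension at most $d$ with the following property. Suppose that a learner and a sequence $\varepsilon_t\to0$ satisfy $\mathbb P(L(f_t)>\varepsilon_t)\le1/100$ for every $t$, every $D$, every target and every environment in $\mathfrak E(\gamma,\beta)$. Then, for all sufficiently large $t$,*

$$
\varepsilon_t\ge\frac1{4000}\cdot\frac{\beta}{\gamma^2}\cdot\frac{d\log(nt)}{nt}.
$$

For unrestricted use of old classifiers and $\gamma\le1/2$, the optimal rate at constant confidence is therefore

$$
\Theta\!\left(\frac{d\log(nt)}{\gamma^2\,nt}\right).
$$

This is also the order of the ERM bound under random label flips with probability $(1-\gamma)/2$ (Massart and Nédélec, 2006). For $\beta<\gamma$, the bound (5) is within a logarithmic factor of $d/(\gamma nt)$. That order cannot be improved for large $t$ even if the natural labels are marked (Ehrenfeucht et al., 1989).

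Theorem 1(ii) gives $\limsup_t\mathbb E L(f_t)\le\delta$ for any $\delta$ chosen in advance. Amin et al. (2026) achieve $\mathbb EL(f_t)\to0$ in their model. When old classifiers remain in use, this is no longer possible.

**Theorem 3.** *Let $n\ge1$ and $0<\gamma\le1/2$. There is a class of VC dimension $3$ for which no learner releasing $\{0,1\}$-valued classifiers has $\mathbb EL(f_t)\to0$ for every $D$, every target and every environment in $\mathfrak E(\gamma,1-\gamma)$. This includes improper and randomised learners.*

## 4 RELATED WORK

### 4.1 Contamination by the latest model

The closest work is Amin et al. (2026). With a constant natural share and no stale labels, they obtain expected error $\tilde O(\sqrt{d/(\gamma nt)})$ from a schedule that depends on $\gamma$. A simpler algorithm, which does not use $\gamma$, gives a rate of order $t^{-1/4}$. We take from them the use of epochs and the view of disagreements as PU data. Their reduction to the PU learner of Liu et al. (2002) needs every disagreement to be a natural label, which fails as soon as $\beta>0$.

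The preprint arXiv:2612.20411 studies shares that vary between generations and the cost of losing source tags. A per-example weight similar to our $\gamma^2/(\gamma+\beta)$ appears there. As far as we know, it does not treat unknown mixtures of earlier classifiers.

### 4.2 Replay of earlier models

Dmitriev et al. (2025) study online learning against an adversary who may choose the replayed classifier separately for each input. They characterise the mistake bound for adversarial inputs by an extended threshold dimension. For i.i.d. inputs they give upper bounds through the intersection closure of the class. Our environment is weaker because, as in Amin et al. (2026), the source is chosen independently of the current input. Theorem 1 shows that closure conditions are then unnecessary, even for proper learning. Both of our lower bounds use their idea of a *trap*, a point on which the learner has released both labels.

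For generative models, Bakshi and Chakraborty (2026) analyse iterative training on mixtures of real data and data from previously fitted models.

### 4.3 Estimation of mixture weights

Iyer et al. (2014) estimate class proportions by least squares matching in a Hilbert space. For PU data, Mielniczuk et al. (2026) write such an estimator as a projection coefficient and bound its error by the sampling noise divided by an observable norm. Formula (2) and Lemma 1 apply this technique to a growing number of components. The new element is that the learner creates the components itself, and can time its releases so that the projection stays well conditioned. Correcting a PU problem by its labeling frequency goes back to Elkan and Noto (2008).

## 5 CONCLUSIONS AND FUTURE WORK

We have shown that finite VC dimension suffices for realizable PAC learning when labels come from an unknown, adaptively changing mixture of the target and all earlier classifiers. We have determined the optimal rate whenever the stale share may be as large as the natural share. A proper learner attains it using only projections and weighted ERM, and the dependence on a prescribed confidence level is unavoidable.

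For $\beta<\gamma$ our bounds leave a logarithmic gap. The constants in PALR are far from practical values. It would also be of interest to allow noisy natural labels, or shares that depend on the input in a limited way.

---

# Supplementary Materials

## A Proofs

### A.1 Proof of Theorem 1

We work on the event that the conclusions of Lemma 2 (Section A.4) hold in every epoch. This event has probability at least $1-\delta$.

Steps 1–3 concern a single epoch in which (3) holds and

$$
\sqrt{\mu(E)}\le s/20.\tag{6}
$$

Step 4 shows that every epoch is of this kind. We drop the bars, so that $\gamma$, $w_j$ and $\beta=\sum_{j<K}w_j$ denote epoch averages. Put

$$
\sigma=\gamma+\beta,\qquad \kappa=1+\gamma\mu(E)/\eta^2,\qquad \zeta=\eta\sqrt\sigma/\gamma\quad(\text{if }\gamma>0).
$$

Since $\gamma\le\sigma$ and $\gamma\le1$, we have $\eta^2\le\gamma\zeta^2$ and $\eta\le\zeta$.

**Step 1: the error of the projection.** Let $\nu=Q-M$ and $\mathcal S=\{A_h\setminus A_{h'}:h,h'\in\mathcal F\}$. Since $A_g=\emptyset$, this family contains every $A_h$, and in particular $E$ and the sets $B_j$. Lemma 2(b) gives $|\nu(S)|\le2\eta\sqrt{M(S)}+\eta^2$ for $S\in\mathcal S$. Also $M(S)\le\beta\mu(S)+\gamma\mu(S\cap E)$. Hence

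$$
|\nu(S)|\le2\eta\sqrt{\sigma\mu(S)}+\eta^2,\tag{7}
$$

$$
|\nu(S)|\le2\eta\sqrt{\beta\mu(S)}+\gamma\mu(S\cap E)+2\eta^2.\tag{8}
$$

Let $\varphi=\sum_j(\hat w_j-w_j)\mathbf 1_{B_j}$. By (1) and (2),

$$
R(S)=\gamma\mu(S\cap E)-\langle\varphi,\mathbf 1_S\rangle+\nu(S).\tag{9}
$$

The definition of $\hat w$ says that $R(B_j)=0$. So (8) and (9) give $|\langle\varphi,\mathbf 1_{B_j}\rangle|\le2\eta\sqrt\beta\,s_j+2\kappa\eta^2$. Lemma 1 therefore applies with

$$
T=2\eta\sqrt\beta+2\kappa\eta^2/s,\qquad\text{for which}\qquad T^2\le8\eta^2\beta+8\kappa^2\eta^4/s^2.\tag{10}
$$

In particular,

$$
c:=\sum_j|\hat w_j-w_j|\le4\eta\sqrt\beta/s+4\kappa\eta^2/s^2.\tag{11}
$$

We have $\beta\le\sum_j|\hat w_j|+c$ and $4\eta\sqrt\beta/s\le\beta/2+8\eta^2/s^2$. It follows that

$$
\beta\le2\sum_j|\hat w_j|+(16+8\kappa)\,\eta^2/s^2.
$$

Using first $\kappa\ge1$, and then the definition of $\kappa$ together with (6), we obtain

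$$
\beta\le24\kappa\hat\beta\qquad\text{and}\qquad\beta\le24\hat\beta+\gamma.\tag{12}
$$

**Step 2: a release certifies a large current error.** We show that if $J(u)\ge C_1$ for some $u$, then $\gamma>0$ and $\sqrt{\mu(E)}\ge5000\,\zeta$.

For $A=A_h$, relations (8) and (9) and Lemma 1 give

$$
R(A)\le2\gamma\mu(A\cap E)+2\eta^2+4T\sqrt{\mu(A)}.\tag{13}
$$

First bound $\mu(A\cap E)$ by $\mu(E)$. Subtracting $u\mu(A)$ and maximising over $\sqrt{\mu(A)}$ yields $G(u)\le2\kappa\eta^2+4T^2/u$. By (10), the first part of (12) and $\eta^2/s^2\le\hat\beta$, we have $T^2\le200\kappa^2\eta^2\hat\beta$. Thus $J(u)\le800\kappa^2$, and $J(u)\ge C_1$ implies

$$
\gamma\mu(E)\ge10^9\eta^2.\tag{14}
$$

In particular $\gamma>0$, $\eta^2\le\gamma\mu(E)$ and $\kappa\eta^2\le2\gamma\mu(E)$. Now (10), (6) and the second part of (12) give

$$
T^2\le192\eta^2\hat\beta+9\gamma^2\mu(E).
$$

Next use $\mu(A\cap E)\le\sqrt{\mu(A)\mu(E)}$ in (13) and maximise again. This gives

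$$
uG(u)\le2\eta^2u+\big(\gamma\sqrt{\mu(E)}+2T\big)^2\le2\eta^2u+1536\eta^2\hat\beta+74\gamma^2\mu(E).
$$

Since $J(u)\ge C_1$, we conclude that $\gamma^2\mu(E)\ge10^9\eta^2\hat\beta$. Combining this with (12) and (14),

$$
\eta^2\sigma\le\eta^2(2\gamma+24\hat\beta)\le26\cdot10^{-9}\gamma^2\mu(E).
$$

Hence $\mu(E)\ge(5000\,\zeta)^2$.

**Step 3: a large error is detected and corrected.** Suppose that $\gamma>0$ and $\sqrt{\mu(E)}\ge40\zeta$. We show that

$$
\max_{u\in\mathcal U}J(u)\ge\frac{\mu(E)}{12\zeta^2},\tag{15}
$$

and that every maximiser $h$ in $G(\hat u/4)$ satisfies $\sqrt{\mu(h\ne f^*)}\le97\zeta$.

By (6) we have $s\ge800\zeta$, so (11) gives

$$
c\le\gamma\left(\frac{4\zeta}{s}+\frac{4(\mu(E)+\zeta^2)}{s^2}\right)\le\frac\gamma{32}.
$$

Consequently $\hat\beta\le\beta+c+\eta^2/s^2\le\beta+\gamma/2$. Since $|\varphi|\le c$ pointwise, (7) and (9) show that for $S\in\mathcal S$,

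$$
|R(S)-\gamma\mu(S\cap E)|\le\frac\gamma{32}\mu(S)+2\eta\sqrt{\sigma\mu(S)}+\eta^2\le\gamma\Big(\frac{\mu(S)}{32}+2\zeta\sqrt{\mu(S)}+\zeta^2\Big).\tag{16}
$$

Consider first $u\ge2\gamma$. For every $A=A_h$, (16) gives

$$
R(A)-u\mu(A)\le-\frac u4\mu(A)+2\eta\sqrt{\sigma\mu(A)}+\eta^2\le\frac{4\eta^2\sigma}u+\eta^2 .
$$

By (12), $J(u)\le(8\gamma+96\hat\beta+u)/(u+\hat\beta)\le96$.

Next, $\gamma\ge\eta^2/\zeta^2\ge1600/N$, because $\eta^2\ge1/N$ and $\zeta^2\le1/1600$. So $\mathcal U$ contains some $u\in(\gamma/4,\gamma/2]$. For this $u$, taking $h=f^*$ in (4) and using (16) gives

$$
G(u)\ge\gamma\mu(E)\Big(\frac12-\frac1{32}-\frac1{20}-\frac1{1600}\Big)\ge\frac{\gamma\mu(E)}3 .
$$

Since $u+\hat\beta\le\sigma$, we get $J(u)\ge\mu(E)/(12\zeta^2)>100$. This proves (15), and also shows that $\gamma/4<\hat u<2\gamma$.

Finally, let $u=\hat u/4\in(\gamma/16,\gamma/2)$, and let $A=A_h$ attain $G(u)$. Put $x^2=\mu(A\triangle E)=\mu(h\ne f^*)$. Comparing $A$ with $E$, and applying (16) to $A\setminus E$ and $E\setminus A$, we obtain

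$$
0\le\big[R(A\setminus E)-u\mu(A\setminus E)\big]-\big[R(E\setminus A)-u\mu(E\setminus A)\big]\le\gamma\Big(-\frac{x^2}{32}+3\zeta x+2\zeta^2\Big).
$$

This forces $x\le97\zeta$.

**Step 4: induction over epochs.** Let $r_j=\sqrt{L(g_j)}$. We claim that at the start of every epoch $k$,

$$
r_{j+1}\le r_j/50\quad\text{and}\quad\eta_k\le r_j/50\qquad\text{for all }j<K.\tag{17}
$$

This is vacuous when $K=0$, and so are (3) and (6).

Assume (17). The classifiers $g_j$ are then distinct, so $\sum_{j<K}w_j$ is indeed the average stale share. The function $\sqrt{D(h\ne h')}$ is a pseudometric. By Lemma 2(a),

$$
|s_j-r_j|\le r_K+\eta\le r_j/25\quad(j<K),\qquad\big|\sqrt{\mu(E)}-r_K\big|\le\eta .
$$

Thus $s_j>0$ and $s_{j+1}\le\frac{26}{24}\cdot\frac{s_j}{50}$, which gives (3). For $K\ge1$ we also have $\sqrt{\mu(E)}\le r_{K-1}/25\le s/24$, which gives (6). So $\Gamma$ is invertible and Steps 1–3 apply.

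Suppose that PALR releases a new classifier. Step 2 gives $r_K\ge4999\zeta$. Step 3 and Lemma 2(a) give $r_{K+1}\le98\zeta\le r_K/50$. Moreover, $\eta_{k+1}\le\eta_k\le\zeta\le r_K/50$. Hence (17) holds in the next epoch.

Suppose instead that PALR keeps $g$. Then (17) persists because $\eta_k$ decreases. If $\gamma>0$, then either $\mu(E)<1600\zeta^2$ or, by (15), $\mu(E)<12C_1\zeta^2$. So $r_K\le(\sqrt{12C_1}+1)\zeta$.

In both cases the error does not increase. If $\gamma>0$, the error at the end of the epoch is at most an absolute constant times $\zeta^2=C_0\sigma\Lambda(N_k)/(\gamma^2N_k)$. This proves (i).

For (ii), choose $k$ with $2^{k+1}-1\le t<2^{k+2}-1$, so that $nt/4\le N_k\le nt$. The factor $1/\bar\gamma_k+\bar\beta_k/\bar\gamma_k^2$ decreases in $\bar\gamma_k$ and increases in $\bar\beta_k$. So (5) follows from (i). ∎

### A.2 Proof of Theorem 2

Let $\mathcal X=\{*\}\cup[0,1]$. Let $\mathcal F_m$ consist of the binary functions that vanish at $*$ and are constant on $[0,1]$ apart from at most $m$ points. Its VC dimension is $2m+1$. Take $m=\lfloor(d-1)/2\rfloor\ge d/4$.

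**The instance.** Put $p=1/(2n)$, and fix $t_0\ge1$ with $\varepsilon_{t_0}\le p/(200m)$. For large $t$ let

$$
N=nt,\qquad b=\left\lceil\frac{24Np\gamma^2}{\beta m\log N}\right\rceil .
$$

Choose disjoint sets $U_1,\dots,U_m\subset[0,1]$ of $b$ points each, with union $U$. Let $D$ put mass $1-p$ on $*$ and mass $p/(mb)$ on each point of $U$.

With probability at least $1/2$, all inputs of round $0$ equal $*$. Given this event, the law of $f_0$ does not depend on the target. Exchanging the roles of the two labels on $[0,1]$ if necessary, we may assume that a uniform point $x\in U$ then satisfies $f_0(x)\le1/2$ with probability at least $1/2$.

Draw $\theta_l\in U_l$ uniformly and independently for $l=1,\dots,m$. The target equals $1$ on $[0,1]$, except at $\theta_1,\dots,\theta_m$, where it equals $0$.

The natural share is always $\gamma$. Up to round $t_0$, all other labels come from the current classifier. After round $t_0$, each of $f_0$ and $f_{t_0}$ receives the share $\beta/2$, and the current classifier receives the rest. This environment belongs to $\mathfrak E(\gamma,\beta)$.

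Draw $l$ uniformly and write $x=\theta_l$. Given $l$ and the other coordinates of $\theta$, let $P_x$ be the law of the learner's transcript, including its internal randomness. Let $P_\emptyset$ be the corresponding law when block $l$ has no exceptional point. It does not depend on $x$. Define the events

$$
\mathcal A_x=\{x\text{ is not an input in rounds }0,\dots,t_0,\ \text{ and }\ f_0(x)\le1/2\le f_{t_0}(x)\},
$$

$$
\mathcal V_x=\mathcal A_x\cap\{f_t(x)<1/2\}\cap\{f_t<1/2\text{ on at most }2m\text{ points of }U\}.
$$

Unless stated otherwise, averages below are over $l$ and $\theta$.

**An accurate learner makes $\mathcal V_x$ likely.** The two targets differ only at $x$. Hence $P_x$ and $P_\emptyset$ agree on transcripts up to round $t_0$ that belong to $\mathcal A_x$. Under $P_\emptyset$ we have the following bounds.

- The average probability that $f_0(x)\le1/2$ is at least $1/4$.
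- The average probability that $f_{t_0}(x)<1/2$ is at most $1/100+2m\varepsilon_{t_0}/p\le2/100$.
- The probability that $x$ occurs by round $t_0$ is at most $n(t_0+1)p/(mb)$, which is below $1/100$ for large $t$.

So the average of $P_x(\mathcal A_x)$ is at least $0.22$.

Suppose that $\varepsilon_t\le p/(40b)$. Then, with probability at least $0.99$, at most $m/20$ points of $U$ satisfy $|f_t-f^*|\ge1/2$. On this event, $f_t<1/2$ on at most $2m$ points of $U$, and $f_t(\theta_l)<1/2$ for at least $95\%$ of the indices $l$. Therefore the average of $P_x(\mathcal V_x)$ is at least $0.22-0.01-0.05=0.16$.

**The data make $\mathcal V_x$ unlikely.** On $\mathcal A_x$, consider an example after round $t_0$. Its conditional laws under $P_x$ and $P_\emptyset$ differ only when its input is $x$. In that case the label is Bernoulli($q$) under $P_\emptyset$ and Bernoulli($q-\gamma$) under $P_x$. The shares of $f_0$ and $f_{t_0}$ ensure that $\beta/4\le q\le1-\beta/4$, so $q(1-q)\ge\beta/6$.

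The likelihood ratio of this example thus has conditional second moment at most $1+6p\gamma^2/(\beta mb)$ under $P_\emptyset$. Multiplying over at most $N$ examples, the likelihood ratio $W$ of the transcript satisfies

$$
\mathbb E_\emptyset\big[W^2\mathbf 1_{\mathcal A_x}\big]\le\exp\Big(\frac{6Np\gamma^2}{\beta mb}\Big)\le N^{1/4}.
$$

By the Cauchy–Schwarz inequality, $P_x(\mathcal V_x)\le N^{1/8}\sqrt{P_\emptyset(\mathcal V_x)}$. The definition of $\mathcal V_x$ gives $\sum_{x\in U_l}P_\emptyset(\mathcal V_x)\le2m$. So the average of $P_x(\mathcal V_x)$ is at most $N^{1/8}\sqrt{2m/b}$, which tends to zero as $t\to\infty$.

For large $t$ the two estimates are incompatible, and hence $\varepsilon_t>p/(40b)$. For large $t$ we also have $b\le25Np\gamma^2/(\beta m\log N)$. Thus

$$
\varepsilon_t\ge\frac{\beta m\log N}{1000\,\gamma^2N}\ge\frac{\beta d\log N}{4000\,\gamma^2N}.\qquad∎
$$

### A.3 Proof of Theorem 3

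We use the class $\mathcal F_1$ from Section A.2 and keep the natural share equal to $\gamma$. Suppose that a learner has $\mathbb EL(f_t)\to0$ in every instance.

**Creating a trap.** Let the input distribution be the equal mixture of the point mass at $*$ and Lebesgue measure on $[0,1]$. Let all synthetic labels come from the current classifier. With probability $2^{-n}$, all inputs of round $0$ equal $*$. By symmetry of the labels we may assume that, given this event, $f_0=0$ on at least half of $[0,1]$ with probability at least $1/2$.

Take the target $h_1$ that equals $1$ on $[0,1]$. For some $t_0$, the probability that $f_{t_0}=0$ on at least a quarter of $[0,1]$ is below $2^{-n-1}$. Hence, with positive probability, the set $\{f_0=0,\ f_{t_0}=1\}$ has Lebesgue measure at least $1/4$.

By Fubini's theorem, there are a sequence of inputs for rounds $0,\dots,t_0$ and a point $z\in[0,1]$ outside this sequence with the following property. Given these inputs, the event $\{f_0(z)=0,\ f_{t_0}(z)=1\}$ has positive probability.

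Now let $D$ be uniform on the finite set formed by these inputs and $z$. Let $h_0$ agree with $h_1$ except that $h_0(z)=0$. Write $P_1$ and $P_0$ for the laws of the transcript under the targets $h_1$ and $h_0$. Let $\mathcal A$ be the event that the chosen input sequence occurs and that $f_0(z)=0$ and $f_{t_0}(z)=1$. The two laws agree up to round $t_0$ on $\mathcal A$, and $P_1(\mathcal A)>0$.

**Both targets get released.** After round $t_0$, divide the synthetic share equally between $f_0$ and $f_{t_0}$. On $\mathcal A$, both labels at $z$ now have positive probability under both targets. So $P_0$ and $P_1$ are mutually absolutely continuous on $\mathcal A$ up to any finite time.

Since $D$ has finite support, $f_t$ equals the target on this support with probability tending to one. Hence there is $t_1>t_0$ such that $\mathcal A\cap\{f_{t_1}=h_1\}$ has positive probability under $P_1$, and therefore under $P_0$. Here and below, equalities of classifiers are meant on the support of $D$. In the same way there is $t_2>t_1$ such that

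$$
\mathcal B=\mathcal A\cap\{f_{t_1}=h_1,\ f_{t_2}=h_0\}
$$

has positive probability under $P_0$. By mutual absolute continuity, the minimum of the two laws up to round $t_2$ gives $\mathcal B$ some mass $\rho>0$.

**The targets become indistinguishable.** Change the environments after round $t_2$. Under the target $h_1$, give the share $\gamma$ to $f_{t_2}$. Under the target $h_0$, give the share $\gamma$ to $f_{t_1}$. In both cases give the remaining share $1-2\gamma$ to $f_0$.

On $\mathcal B$, every later label has mean $\gamma h_0+\gamma h_1+(1-2\gamma)f_0$ in both instances. So the conditional laws of the future coincide. Every classifier errs at $z$ for one of the two targets. Therefore the two expected errors add up to at least $\rho D(\{z\})>0$ for all $t\ge t_2$, a contradiction. ∎

### A.4 Lemma 2 and its proof

**Lemma 2.** *There is an absolute constant $C_0\ge1$ such that in every epoch $k$, conditionally on the earlier history, the following hold with probability at least $1-\delta2^{-k-1}$:*

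*(a) $\big|\sqrt{D(h\ne h')}-\sqrt{\mu(h\ne h')}\big|\le\eta_k$ for all $h,h'\in\mathcal F$;*

*(b) $\big|\sqrt{Q(S)}-\sqrt{M(S)}\big|\le\eta_k$ for all $S\in\mathcal S=\{A_h\setminus A_{h'}:h,h'\in\mathcal F\}$.*

*Proof.* Write $N=N_k$, $\Lambda=\Lambda(N)$ and $\delta'=\delta2^{-k-2}$. All implied constants are absolute. Since $d\log(e+N/d)\ge\log(e+N)$ and $2^k\le N$, we have $\log(1/\delta')=O(\Lambda)$. Given the earlier history, the classifiers $g_j$ are fixed and the inputs of the epoch are i.i.d. from $D$.

*The inputs.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a family $\mathcal C$ with growth function $\Pi$, with probability at least $1-\delta'$, every $V\in\mathcal C$ satisfies

$$
|D(V)-\mu(V)|\le2\sqrt{\max\{D(V),\mu(V)\}\,\frac{\log\Pi(2N)+\log(8/\delta')}{N}} .
$$

Let $\mathcal C$ consist of all Boolean combinations of at most five members of $\mathcal F$. Sauer's lemma gives $\log\Pi(2N)=O(\Lambda)$. Hence

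$$
\big|\sqrt{D(V)}-\sqrt{\mu(V)}\big|=O\big(\sqrt{\Lambda/N}\big)\quad\text{for all }V\in\mathcal C.\tag{18}
$$

This gives (a).

Let $\widetilde M$ be defined by (1) with $D$ in place of $\mu$. The sets $S\cap E$ and $S\cap B_j$ belong to $\mathcal C$, and the weights in (1) add up to at most one. So (18) and the triangle inequality in a weighted $\ell^2$ space give

$$
\Big|\sqrt{M(S)}-\sqrt{\widetilde M(S)}\Big|=O\big(\sqrt{\Lambda/N}\big)\quad\text{for all }S\in\mathcal S.\tag{19}
$$

*The labels, on a net.* For $0<\epsilon\le1$, a family of VC dimension $v$ has an $\epsilon$-net of size at most $e(v+1)(2e/\epsilon)^v$ for the distance $D(S\triangle S')$ (Haussler, 1995). The family $\mathcal S$ has VC dimension $O(d)$. So it has a net $\mathcal N\subset\mathcal S$ of radius $\min(1,d/N)$ whose size has logarithm $O(\Lambda)$.

Fix $S\in\mathcal N$ and let $I_i=\mathbf 1\{Y_i\ne g(X_i)\}\mathbf 1_S(X_i)$. The source is independent of $X_i$ given the past. Hence the conditional mean of $I_i$ is

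$$
p_i=\gamma_iD(S\cap E)+\sum_{j<K}w_{ij}D(S\cap B_j),
$$

where $w_{ij}$ is the share of $g_j$ for example $i$. Put $I=\sum_iI_i=NQ(S)$ and $P=\sum_ip_i=N\widetilde M(S)$.

For $|\lambda|\le1$ we have $1+p_i(e^\lambda-1)\le\exp((\lambda+\lambda^2)p_i)$. Successive conditioning shows that $\exp(\lambda(I-P)-\lambda^2P)$ has mean at most one. Apply Markov's inequality and a union bound over $S\in\mathcal N$ and $\pm\lambda\in\mathcal U$. With probability at least $1-\delta'$,

$$
|I-P|\le\lambda P+\ell/\lambda\qquad\text{for all }S\in\mathcal N,\ \lambda\in\mathcal U,
$$

where $1\le\ell=O(\Lambda)$.

If $P\le\ell$, take $\lambda=1$ to get $|I-P|\le2\ell$. Otherwise, since $P\le N$, there is $\lambda\in\mathcal U$ between $\frac12\sqrt{\ell/P}$ and $\sqrt{\ell/P}$, and it gives $|I-P|\le3\sqrt{\ell P}$. In both cases $|\sqrt I-\sqrt P|\le3\sqrt\ell$. That is,

$$
\Big|\sqrt{Q(S)}-\sqrt{\widetilde M(S)}\Big|=O\big(\sqrt{\Lambda/N}\big)\quad\text{for all }S\in\mathcal N.\tag{20}
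$$

*From the net to all sets.* For $S\in\mathcal S$, choose $S'\in\mathcal N$ with $D(S\triangle S')\le d/N$. We have $Q\le\mu$ and $\widetilde M\le D$ as measures. Therefore

$$
\big|\sqrt{Q(S)}-\sqrt{Q(S')}\big|\le\sqrt{\mu(S\triangle S')},\qquad\Big|\sqrt{\widetilde M(S)}-\sqrt{\widetilde M(S')}\Big|\le\sqrt{d/N}.
$$

Since $S\triangle S'\in\mathcal C$, both right-hand sides are $O(\sqrt{\Lambda/N})$ by (18). Together with (19) and (20), this proves (b) for $C_0$ large enough. The total failure probability is at most $2\delta'=\delta2^{-k-1}$. ∎
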